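# LIMITS ON LONG STEPS FOR BARRIER FUNCTIONS, WITH EXAMPLES FROM VARIABLE UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic model of the logarithmic barrier for a polyhedron stays accurate along steps that go a fixed fraction of the way to the boundary, measured in both directions. We construct a convex body in $\mathbb R^m$ on which no $C^2$ convex barrier, self-concordant or not, has this property beyond a fraction $O(\ln m/m)$. The universal barrier has it up to a fraction $\Omega(1/m)$ on every body. For steps going at most a quarter of the way we find the exact worst-case order. Doubling such a step multiplies the error in the linear model of the universal barrier by at least $2+\Omega(\ln m/m)$, and on our body no $C^1$ convex barrier guarantees more than $2+O(\ln m/m)$. The body is a limit of dual feasible regions of linear programming problems with variable upper bounds. Finitely many such bounds suffice against all self-concordant barriers with a prescribed parameter. The results concern single steps and barriers on the set itself, not iteration counts or extended formulations.

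Key words: barrier functions, long steps, variable upper bounds, self-concordance, interior-point algorithms.

Running Header: Limits on Long Steps

## 1 Introduction

Our purpose is to determine how long a step can be supported by the best barrier function for a general convex set. Self-concordance [10] controls a barrier inside its Dikin ellipsoid. Long-step methods ask for control along steps that go a fixed fraction of the way to the boundary. We show that there are sets on which no convex barrier provides it.

The question comes from Todd's study [14] of linear programming with variable upper bounds, which continues work of Freund and Todd [3]. His primal barrier lends itself to line searches, but the lack of a formula for its conjugate ruled them out in the dual space. Conjugates of this kind can now be handled numerically [7]. It remains to ask whether the dual set has *any* barrier suited to long steps.

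Nesterov and Todd [11] proved a long-step Hessian estimate for self-scaled barriers, and Güler [4] extended it to hyperbolic barriers. The estimate follows from a property called negative curvature [2, 12], and Nesterov and Tunçel [12, Section 9.2] ask whether every regular cone has a logarithmically homogeneous self-concordant barrier with that property. For general self-concordant barriers there are long-range estimates that deteriorate with the barrier parameter [5, 12]. Lower bounds valid for all self-concordant barriers are known for the parameter [10] and for the number of path-following iterations [1].

On a polyhedron, long steps can always be bought by using one logarithm for each facet. One might therefore hope that a large enough parameter buys them on any set, at least if the constants in the estimate are relaxed. Our lower bound excludes this, since it involves neither the parameter nor self-concordance.

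Let $Q\subset\mathbb R^m$ be a convex body, that is, a compact convex set with nonempty interior. A *barrier* for $Q$ is a convex $C^1$ function $\Phi$ on $\operatorname{int}Q$ that tends to $+\infty$ at the boundary. For $x\in\operatorname{int}Q$, define

$$|d|_x:=\inf\{\rho>0:\ x\pm d/\rho\in Q\},\qquad E(x,d):=\Phi(x+d)-\Phi(x)-\nabla\Phi(x)^\top d. \tag{1.1}$$

Thus $|d|_x\le\alpha$ means that both $d$ and $-d$ go at most a fraction $\alpha$ of the way to the boundary. We assume throughout that $0<\alpha\le\frac14$, and we use two measures of the quality of $\Phi$ along such steps.

If $\Phi$ is $C^2$, let $\|d\|_x:=(d^\top\nabla^2\Phi(x)d)^{1/2}$. The *overshoot* $\Gamma(\Phi,\alpha)$ is the least $\Gamma\in[1,\infty]$ such that

$$E(x,d)\le\tfrac{\Gamma}{2}\|d\|_x^2\quad\text{whenever } |d|_x\le\alpha. \tag{1.2}$$

An upper bound of this form is what guarantees progress in a line search; compare [14, Theorem 2.3 and Proposition 3.3].

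The *margin* $\eta(\Phi,\alpha)$ is the largest $\eta\in[0,2]$ such that

$$E(x,2d)\ge(2+\eta)E(x,d)\quad\text{whenever } |d|_x\le\alpha. \tag{1.3}$$

Convexity gives (1.3) with $\eta=0$, and a quadratic satisfies it with $\eta=2$. A margin near zero means that somewhere the barrier behaves like a function with a corner. Neither measure changes under affine changes of variables, positive scaling of $\Phi$, or the addition of a linear function.

**Theorem 1.1** *Let $m\ge7$.*

*(a) Every convex body in $\mathbb R^m$ has a barrier, namely its universal barrier, such that for all $\alpha\le\frac14$,*

$$\eta(\Phi,\alpha)\ge\frac{\ln(1+\alpha m)}{3\alpha m},\qquad \Gamma(\Phi,\alpha)\le\max\{2,\,24\alpha m\}.$$

*(b) There is a convex body in $\mathbb R^m$ on which every barrier satisfies, for all $\alpha\le\frac14$,*

$$\eta(\Phi,\alpha)\le\frac{250\ln m}{\alpha m},\qquad\text{and, if $\Phi$ is $C^2$,}\qquad \Gamma(\Phi,\alpha)\ge\frac{\alpha m}{9000\ln m}.$$

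For $\alpha=\frac14$, and more generally for $\alpha\ge m^{\epsilon-1}$ with $\epsilon>0$ fixed, the two bounds on the margin agree up to a constant factor. In this worst-case sense the universal barrier is optimal among all convex barriers, including the logarithm. The bounds on the overshoot agree up to a factor $O(\ln m)$.

Section 2 proves part (a) and relates the two measures. Section 3 builds the body of part (b) from variable upper bounds, and also gives a polyhedral version. Section 4 draws consequences for Newton steps and Hessian estimates.

## 2 Analysis

This section collects the positive results. Section 2.1 treats logarithmic barriers and Section 2.2 general self-concordant barriers. Section 2.3 shows that a bound on the overshoot gives a bound on the margin.

For fixed $x$ and $d$ we write $\psi(z):=E(x,zd)$. This function is convex and nonnegative, with $\psi(0)=\psi'(0)=0$.

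### 2.1 Logarithmic barriers

The definitions above make sense for unbounded sets as well. The next result covers, in particular, the primal barrier of [14].

**Proposition 2.1** *Let $\Psi=-\sum_j\ln u_j$ on the polyhedron defined by finitely many affine inequalities $u_j\ge0$. Then $\eta(\Psi,\alpha)\ge\frac79$ and $\Gamma(\Psi,\alpha)\le\frac{16}9$.*

Proof. It is enough to consider one term, for which $\psi''(z)=w^2/(1+zw)^2$ with $|w|\le\frac14$. For $0\le z\le1$ we have $\psi''(z)\le\frac{16}9\psi''(0)$ and $\psi''(2z)\ge\frac{25}{36}\psi''(z)$. Now use

$$\psi(1)=\int_0^1(1-z)\psi''(z)\,dz,\qquad\psi(2)=4\int_0^1(1-z)\psi''(2z)\,dz.\qquad\square$$

### 2.2 Self-concordant barriers

A $C^3$ barrier is *$\nu$-self-concordant* if $|D^3\Phi(x)[d,d,d]|\le2\|d\|_x^3$ and $|\nabla\Phi(x)^\top d|\le\sqrt\nu\,\|d\|_x$ for all $x$ and $d$. We use two standard properties [9, Chapter 4]:

$$\|d\|_x\ge|d|_x, \tag{2.1}$$

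$$\nabla\Phi(x)^\top(x'-x)\le\nu\quad\text{for all }x'\in Q. \tag{2.2}$$

The universal barrier [10] of a convex body in $\mathbb R^m$ is $m$-self-concordant (Lee and Yue [8]). Hence Theorem 1.1(a) follows from:

**Theorem 2.1** *If $\Phi$ is a $\nu$-self-concordant barrier for a convex body, then*

$$\eta(\Phi,\alpha)\ge\frac{\ln(1+\nu\alpha)}{3\nu\alpha},\qquad\Gamma(\Phi,\alpha)\le\max\{2,\,24\nu\alpha\}.$$

Proof. Let $0<|d|_x\le\alpha$ and $\mu:=\psi'(1)$. Apply (2.2) at $x$ with $x'=x-d/\alpha$, and at $x+d$ with $x'=x+d/\alpha$. This gives

$$0<\psi(1)\le\mu\le\nu\alpha+\frac{\nu\alpha}{1-\alpha}\le3\nu\alpha. \tag{2.3}$$

By self-concordance, $(\psi'')^{-1/2}$ is Lipschitz with constant 1.

If $\|d\|_x\le\frac12$, it follows that $\psi''(z)\le\|d\|_x^2/(1-z\|d\|_x)^2$ on $[0,1]$. Hence $\psi(1)\le\|d\|_x^2/(2(1-\|d\|_x))\le\|d\|_x^2$. Otherwise (2.3) gives $\psi(1)\le12\nu\alpha\|d\|_x^2$. This bounds the overshoot.

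For the margin, let $M(z):=\psi'(z+1)-\psi'(z)$ and $\xi:=\psi''(z)^{1/2}$, where $0\le z\le1$. The Lipschitz property yields

$$M\ge\int_0^1(\xi^{-1}+w)^{-2}\,dw=\frac{\xi^2}{1+\xi}\ge\xi-1.$$

Thus $\xi^2\le M(1+\xi)\le M(M+2)$, and so $M'\ge-\xi^2\ge-M^2-2M$.

The function $Z(z):=\exp\int_0^zM$ therefore satisfies $Z''\ge-2Z'$, with $Z(0)=1$ and $Z'(0)=\mu$. It follows that $Z'(z)\ge\mu e^{-2z}$, whence $Z(1)\ge1+\mu/3$. Since $\ln Z(1)=\psi(2)-2\psi(1)$, we obtain from (2.3)

$$\frac{\psi(2)-2\psi(1)}{\psi(1)}\ge\frac{\ln(1+\mu/3)}{\mu}\ge\frac{\ln(1+\nu\alpha)}{3\nu\alpha}.\qquad\square$$

### 2.3 Overshoot and margin

Only an upper bound on $E$ appears in (1.2). Applied from other points of the same line, however, it gives a lower bound.

**Proposition 2.2** *Every $C^2$ barrier satisfies $\eta(\Phi,\alpha/4)\ge1/(9\,\Gamma(\Phi,\alpha))$.*

Proof. Suppose $\Gamma:=\Gamma(\Phi,\alpha)$ is finite, and let $|d|_x\le\alpha/4$ and $1\le z\le2$. Since $z+(z+1)/\alpha\le4/\alpha$, we have $|(z+1)d|_{x+zd}\le\alpha$. Applying (1.2) to the step from $x+zd$ to $x-d$, we find

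$$\tfrac{9}{2}\Gamma\,\psi''(z)\ge\psi(-1)-\psi(z)+(z+1)\psi'(z)\ge\psi'(z)\ge\psi(1).$$

Here we used $\psi(-1)\ge0$ and $z\psi'(z)\ge\psi(z)$. Taylor's formula on $[1,2]$ now gives

$$\psi(2)\ge\psi(1)+\psi'(1)+\frac{\psi(1)}{9\Gamma}\ge\Big(2+\frac1{9\Gamma}\Big)\psi(1).\qquad\square$$

Thus the second bound of Theorem 1.1(b) follows from the first.

## 3 Sets without long steps

Here we prove Theorem 1.1(b). Section 3.1 defines the sets, Section 3.2 establishes the basic inequality at one corner of the boundary, and Section 3.3 iterates it. Section 3.4 treats the polyhedral case.

The idea is as follows. A barrier with a positive margin must round off each corner of the boundary. Moving away from a corner, parallel to the boundary, then yields a saving, which we spend on moving closer to the boundary. Each saving is small. But with $m-1$ coordinates available, the savings carry us to the next, much finer, generation of corners, and so eventually to the boundary itself.

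The comparison at a corner also involves the barrier at two distant points, where we have no estimate of it. We deal with this by carrying those points along with a small probability, so that their values cancel. The use of a dyadic tree to contradict a uniform smoothness property is borrowed from Banach space theory; see James [6] and Pisier [13].

### 3.1 A family of dual feasible regions

Let $N:=m-1\ge6$, $q:=1/N$ and $\theta:=q^{2/N}$. Define sets of *nodes* by

$$S_0:=\{0\},\qquad S_{l+1}:=\{a\pm2q^{l+1}:\ a\in S_l\}.$$

This makes the nodes a binary tree. To $a\in S_l$ we attach the interval $I_a:=[a-q^l,a+q^l]$. The intervals of the two successors of $a$ are disjoint, lie in $I_a$, and do not contain $a$. Hence the only nodes in $I_a$ are $a$ and its descendants. All nodes lie in $[-\frac12,\frac12]$.

For $T\in\{1,2,\dots,\infty\}$, set

$$g(z):=\sum_{0\le l<T}q^l\sum_{a\in S_l}|z-a|,\qquad G(y):=\sum_{i=1}^N\theta^{i-1}g(y_i),$$

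and

$$Q_T:=\{(y,t)\in\mathbb R^N\times\mathbb R:\ G(y)\le t\le12N\}. \tag{3.1}$$

Since $\sum_l(2q)^l\le\frac32$, we have $|z|\le g(z)\le\frac32(|z|+\frac12)$. Thus $Q_T$ is a convex body, and

$$0\le G\le\tfrac94N\ \text{ on }[-1,1]^N,\qquad G<6N\ \text{ on }[-3,3]^N. \tag{3.2}$$

We call $t-G(y)$ the *gap* of the point $(y,t)$.

These sets arise from variable upper bounds. With one parent $k$, children $j\in J$ and one ordinary variable $\ell$, the cones of [14] are

$$C=\{x:\ 0\le x_j\le x_k\ (j\in J),\ x_\ell\ge0\},\qquad C^*=\Big\{s:\ s_k+\sum_{j\in J}\min\{0,s_j\}\ge0,\ s_\ell\ge0\Big\}.$$

Let $T$ be finite, and take one child $j=(i,l,a)$ for each term of $G$. Put

$$s_j:=2\theta^{i-1}q^l(y_i-a),\qquad s_k:=t-\tfrac12\sum_js_j,\qquad s_\ell:=12N-t.$$

Then $s$ is affine in $(y,t)$, and $s\in C^*$ iff $(y,t)\in Q_T$. So $Q_T$ is the dual feasible region of a problem with $m$ equations, one parent and $N(2^T-1)$ children. The body $Q_\infty$ is the limit of these regions.

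We need one property of $G$: on the interval of a node, it is very nearly a single corner.

**Proposition 3.1** *Let $a\in S_l$ with $l<T$, let $1\le i\le N$, and put $\kappa:=\theta^{i-1}q^l$. There are a number $\beta$ and an even function $B$ such that, for $|z|\le q^l$,*

$$\theta^{i-1}\big(g(a+z)-g(a)\big)=\beta z+B(z),\qquad\kappa|z|\le B(z)\le(1+3q)\kappa|z|. \tag{3.3}$$

Proof. The nodes outside $I_a$ contribute a linear function of $z$, and $a$ contributes $\kappa|z|$. The descendants of $a$ come in pairs $a\pm w$ of equal weight $\omega$. Such a pair contributes $2\omega\max\{|z|-w,0\}$, which is even and lies between $0$ and $2\omega|z|$. The total weight of the descendants is at most $\kappa\sum_{j\ge1}(2q)^j\le3q\kappa$. $\square$

### 3.2 Passing one corner

For the rest of Section 3, suppose that $\Phi$ is a barrier for $Q_T$ with

$$\eta:=\eta(\Phi,\alpha)\ge\frac{208\ln N}{\alpha N}. \tag{3.4}$$

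Put $\gamma:=\eta/4\le\frac12$. Then $\alpha\gamma\ge52q\ln N$, and in particular

$$\alpha\ge3q,\qquad\gamma\ge24q. \tag{3.5}$$

The gaps we shall visit are

$$\sigma_n:=\frac{\gamma q\,\theta^n}{2(1-\theta)},\qquad n=0,1,\dots$$

Since $\theta=\exp(-2q\ln N)$, we have $q\ln N\le1-\theta\le2q\ln N$. Hence

$$\frac{13q\,\theta^n}{\alpha}\le\sigma_n\le\theta^n,\qquad\sigma_{n+1}=\sigma_n-\tfrac12\gamma q\,\theta^n. \tag{3.6}$$

It is convenient to make the barrier monotone in $t$. The set $[-1,1]^N\times\{6N\}$ is a compact subset of $\operatorname{int}Q_T$. Let $\Lambda$ be the larger of $0$ and the maximum of $\partial_t\Phi$ on this set, and put $\tilde\Phi:=\Phi-\Lambda t$. Then $\tilde\Phi$ is a barrier with the same margin. By convexity,

$$\partial_t\tilde\Phi\le0\quad\text{on}\quad D:=\{(y,t):\ y\in[-1,1]^N,\ G(y)<t\le6N\}. \tag{3.7}$$

By (3.2), $D$ contains every point with $y\in[-1,1]^N$ and gap in $(0,3]$. We write $\phi(y,\sigma):=\tilde\Phi(y,G(y)+\sigma)$, and $e^i$ for the $i$th unit vector.

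**Proposition 3.2** *Let $l<T$, $1\le i\le N$ and $n=lN+i-1$, and put $R:=q^l$ and $\delta:=q^{l+1}$. Suppose $y\in[-1,1]^N$ has $y_i\in S_l$. If $\delta\le r\le3\delta$ and $\lambda:=(1-\gamma)r/R$, then*

$$\tfrac12\sum_\pm\phi(y\pm re^i,\sigma_{n+1})\ \le\ (1-\lambda)\,\phi(y,\sigma_n)+\tfrac\lambda2\sum_\pm\phi(y\pm Re^i,\sigma_n). \tag{3.8}$$

(The gap on the left is smaller than the gap on the right. This is the saving.)

Proof. Take $\kappa$, $\beta$ and $B$ from Proposition 3.1 with $a=y_i$. Since $\theta^N=q^2$, we have $\kappa\delta=q\theta^n$. Let

$$h:=\gamma\kappa\delta,\qquad p:=\frac{B(R)+h}{R}.$$

Then (3.3) and (3.6) give

$$\kappa\le p\le(1+4q)\kappa,\qquad\sigma_n\ge\frac{13\kappa\delta}{\alpha},\qquad\sigma_{n+1}=\sigma_n-\frac h2. \tag{3.9}$$

Consider the two straight lines

$$x^\pm(z):=\big(y\pm ze^i,\ \ G(y)+\sigma_n-h\pm\beta z+pz\big),$$

which meet at $\hat x:=x^\pm(0)$. For $|z|\le R$, the first component of $x^\pm(z)$ lies in $[-1,1]^N$, and the gap of $x^\pm(z)$ is

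$$\sigma_n-h+pz-B(z). \tag{3.10}$$

This is at most $\sigma_n+pR\le3$. It equals $\sigma_n-h>0$ at $z=0$ and $\sigma_n$ at $z=R$. By convexity of $D$, the points $x^\pm(z)$ with $0\le z\le R$ lie in $D$.

We first check that the steps $d^\pm:=x^\pm(r)-\hat x$ are short enough for (1.3) to apply. If $|z|\le r/\alpha$, then $|z|\le3\delta/\alpha\le R$ by (3.5). By (3.3) and (3.9), the gap (3.10) is then at least

$$\sigma_n-h-4\kappa|z|\ \ge\ \frac{13\kappa\delta}{\alpha}-\kappa\delta-\frac{12\kappa\delta}{\alpha}\ >\ 0.$$

Hence $|d^\pm|_{\hat x}\le\alpha$.

Now let

$$f(z):=\tfrac12\big[\tilde\Phi(x^+(z))+\tilde\Phi(x^-(z))\big],\qquad\psi(z):=f(z)-f(0)-zf'(0).$$

Averaging (1.3) over $d^+$ and $d^-$ gives $\psi(2r)\ge(2+\eta)\psi(r)$. Also $2r\le R$, and $\psi(z)/z$ is nonnegative and nondecreasing for $z>0$. Since $2/(2+\eta)\le1-\gamma$, we obtain $\psi(r)\le\lambda\psi(R)$, that is,

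$$f(r)\le(1-\lambda)f(0)+\gamma rf'(0)+\lambda f(R). \tag{3.11}$$

The directions of the two lines average to $(0,p)$, so $f'(0)=p\,\partial_t\tilde\Phi(\hat x)$. This is nonpositive by (3.7), and $\gamma rp\ge h\ge(1-\lambda)h$. Therefore, by convexity,

$$(1-\lambda)f(0)+\gamma rf'(0)\le(1-\lambda)\big[\tilde\Phi(\hat x)+h\,\partial_t\tilde\Phi(\hat x)\big]\le(1-\lambda)\,\phi(y,\sigma_n).$$

The points $x^\pm(R)$ have gap $\sigma_n$. Thus the right-hand side of (3.11) is at most that of (3.8).

Finally, using $\gamma\ge24q$, the gap of $x^\pm(r)$ is at most

$$\sigma_n-h+(p-\kappa)r\ \le\ \sigma_n-h+12q\kappa\delta\ \le\ \sigma_n-\frac h2\ =\ \sigma_{n+1}.$$

By (3.7), the left-hand side of (3.8) is at most $f(r)$. $\square$

### 3.3 Reaching the boundary

We now average (3.8) so that the values at the distant points $y\pm Re^i$ cancel.

**Proposition 3.3** *Assume (3.4). There is $y^0\in[-1,1]^N$ such that, for every integer $n$ with $0\le n\le NT$, some $y^n\in[-1,1]^N$ satisfies*

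$$\phi(y^n,\sigma_n)\le\phi(y^0,\sigma_0).$$

Proof. Let $\epsilon:=2(1-\gamma)q$. For $a\in S_l$, let $\mu_a$ be the probability distribution with mass $1-\epsilon$ at $a$ and mass $\epsilon/2$ at each endpoint of $I_a$. Let $\pi_l$ be the average of the $\mu_a$ over $a\in S_l$.

Fix $a\in S_l$. The average of the distributions of its two successors is the law of $a\pm r$, where the sign is uniform and independent of $r$. Here $r=2\delta$ with probability $1-\epsilon$, and $r=\delta$ or $r=3\delta$ with probability $\epsilon/2$ each. The mean of $r$ is $2\delta$, so the mean of $\lambda=(1-\gamma)r/R$ is $\epsilon$.

Hence, when (3.8) is averaged over $r$, its right-hand side becomes exactly the expectation of $\phi(\cdot,\sigma_n)$ with the $i$th coordinate drawn from $\mu_a$. Averaging over $a$ as well, we find that for any fixed values in $[-1,1]$ of the other coordinates,

$$\mathbf E_{y_i\sim\pi_{l+1}}\,\phi(y,\sigma_{n+1})\le\mathbf E_{y_i\sim\pi_l}\,\phi(y,\sigma_n),\qquad n=lN+i-1,\quad l<T. \tag{3.12}$$

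For $n=lN+i-1$, let $Y^n$ have independent coordinates, the first $i-1$ with law $\pi_{l+1}$ and the rest with law $\pi_l$. By (3.12), $\mathbf E\,\phi(Y^n,\sigma_n)$ is nonincreasing for $0\le n\le NT$. Each $Y^n$ takes finitely many values. Choose $y^0$ among the values of $Y^0$ to maximize $\phi(\cdot,\sigma_0)$. For $n\ge1$, choose $y^n$ among the values of $Y^n$ to minimize $\phi(\cdot,\sigma_n)$. $\square$

**Proof of Theorem 1.1(b).** Take $Q=Q_\infty$, and suppose that (3.4) holds for some barrier and some $\alpha$. By Proposition 3.3, $\tilde\Phi$ is bounded above along a sequence of points whose gaps $\sigma_n$ tend to zero. A subsequence converges to a boundary point of $Q_\infty$, which is impossible for a barrier. Hence

$$\eta(\Phi,\alpha)<\frac{208\ln N}{\alpha N}\le\frac{250\ln m}{\alpha m},$$

since $m/N\le\frac76$. Apply this with $\alpha/4$ in place of $\alpha$, and use Proposition 2.2, to get the bound on the overshoot. $\square$

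### 3.4 Finitely many variable upper bounds

By Proposition 2.1, no polyhedron can defeat all barriers. It can, however, defeat all those with a given parameter, without any increase in the dimension.

**Theorem 3.1** *Let $m\ge7$ and let $T>2\nu$ be finite. Then every $\nu$-self-concordant barrier for the polytope $Q_T$ satisfies both bounds of Theorem 1.1(b).*

Proof. As above, it is enough to refute (3.4). Suppose it holds, and take $y^0$ and $y^*:=y^{NT}$ from Proposition 3.3. We compare both points with $(y^*,6N)$.

Property (2.2) has three consequences. First, $6N\Lambda\le\nu$. Second, $-\partial_t\Phi\le\nu/\sigma$ at any point with gap $\sigma$. Third, by (3.2) the segment from $(y^*,6N)$ to $(y^0,6N)$ can be doubled in length within $Q_T$. Integrating (2.2) along it gives $\Phi(y^0,6N)\le\Phi(y^*,6N)+\nu\ln2$. Since $\sigma_0\ge1/N$ by (3.6), these facts yield

$$\phi(y^0,\sigma_0)\le\tilde\Phi(y^*,6N)+\nu\big(1+\ln2+\ln(6N^2)\big)\le\tilde\Phi(y^*,6N)+4\nu\ln N.$$

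On the other hand, (2.1) gives $\partial_\sigma^2\phi(y^*,\sigma)\ge\sigma^{-2}$, and (3.7) gives $\partial_\sigma\phi(y^*,3)\le0$. Integrating twice, we get for $0<\sigma\le3$

$$\phi(y^*,\sigma)\ge\phi(y^*,3)+\ln(3/\sigma)-1\ge\tilde\Phi(y^*,6N)+\ln(1/\sigma).$$

Now $\sigma_{NT}\le\theta^{NT}=N^{-2T}$. Proposition 3.3 therefore implies $2T\ln N\le4\nu\ln N$, contrary to $T>2\nu$. $\square$

Thus no bound on the parameter in terms of the number of equations is compatible with long steps on all dual feasible regions. (The number of children used is exponential in $\nu$. The theorem therefore does not cover barriers whose parameter grows with the number of children, such as the conjugate barrier of [14].)

## 4 Consequences

We first restate Theorem 1.1(b) in terms of Newton's method.

**Corollary 4.1** *Let $m$ be large enough that $\alpha:=20000\ln m/m\le\frac14$. Let $\Phi$ be any $C^2$ barrier for $Q_\infty$ with positive definite Hessian. Then there are $c$ and $x$ such that the Newton step $d$ for $c^\top x+\Phi(x)$ at $x$ has $|d|_x\le\alpha$, and yet strictly increases this function.*

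Proof. Since $\Gamma(\Phi,\alpha)>2$, there are $x$ and $d$ with $|d|_x\le\alpha$ and $E(x,d)>\|d\|_x^2$. Let $c:=-\nabla\Phi(x)-\n^2\Phi(x)d$, where $\n^2$ stands for $\nabla^2$. Then $d$ is the Newton step, and it changes the function by $E(x,d)-\|d\|_x^2>0$. $\square$

By the same calculation, such an increase cannot occur for a logarithmic barrier when $|d|_x\le\frac14$, or for the universal barrier when $|d|_x\le1/(12m)$.

Next we turn to cones and Hessian estimates.

**Corollary 4.2** *Let $m\ge7$, and let $\Phi$ be any $C^2$ barrier for the cone generated by $Q_\infty\times\{1\}$ in $\mathbb R^{m+1}$. Suppose that, for some $\alpha\le\frac14$, $\nabla^2\Phi(x+d)\preceq\Gamma\,\nabla^2\Phi(x)$ whenever $|d|_x\le\alpha$. Then $\Gamma\ge\alpha m/(9000\ln m)$.*

Proof. The restriction of $\Phi$ to $Q_\infty\times\{1\}$ is a barrier, and steps within this section have the same length $|d|_x$ in the section as in the cone. By Taylor's formula, its overshoot is at most $\Gamma$. $\square$

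A logarithmically homogeneous barrier with negative curvature satisfies $\nabla^2\Phi(x+d)\preceq(1-|d|_x)^{-2}\nabla^2\Phi(x)$ [2, Proposition 3.2]. For large $m$ this cone therefore has no such barrier. It also has no barrier satisfying the estimate with a factor $o(m/\ln m)$ for steps going a quarter of the way.

Finally, the example is not isolated.

**Corollary 4.3** *For $m\ge7$, every convex body in $\mathbb R^m$ is a Hausdorff limit of convex bodies on which every barrier satisfies the bounds of Theorem 1.1(b).*

Proof. The proof of Theorem 1.1(b) applies to any convex body that agrees with $Q_\infty$ inside the box $V:=[-2,2]^N\times[-1,7N]$. Given a body $P$, choose affine coordinates so that $V\subset P$ and the cap $P\cap\{t<0\}$ is as thin as we please. For $0<\epsilon<1$, let $P_\epsilon:=P\cap\{t\ge\epsilon G(y)\}$. Dividing $t$ by $\epsilon$ maps $P_\epsilon$ to a body that agrees with $Q_\infty$ inside $V$. As $\epsilon\to0$, $P_\epsilon$ tends to $P\cap\{t\ge0\}$. $\square$

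To conclude, we note the limits of these results. They concern the worst step, and they give no lower bound on the number of iterations of an algorithm. They also concern barriers on the set itself. If one auxiliary variable is kept for each child, as in the first form of the dual problem in [14], then $Q_T$ with $T$ finite is the projection of a polyhedron to which Proposition 2.1 applies. It is the elimination of those variables that destroys the long steps. We have not closed the factor $\ln m$ between the two bounds on the overshoot.
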